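# Tracked Phase Local Approximation: Pointwise Accuracy Down to a Sharp Image-Energy Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Katkovnik, Astola, and Egiazarian obtained the bias and variance of the local polynomial phase estimate by linearizing in the noise. We prove a finite-sample form of their result, for any polynomial order $m\ge1$ and dimension $d$, that requires neither weak noise nor a bound on the phase gradient. We assume a constant amplitude, sub-Gaussian noise, and a phase close to a polynomial at the scale of the window. Errors are measured modulo $2\pi$. The Gauss–Newton iteration is started from a track found by dynamic programming. The result holds when $\gamma N^d\ge(1+\varepsilon)D\log N$, where $\gamma$ is the signal-to-noise ratio per pixel, $N$ is the side of the image, and $D$ is the sum of the degrees of the fitted monomials. No logarithmic condition is imposed on the energy in the window. For Gaussian noise, with complex or wrapped data, the constant $D$ is sharp. For these data we also find the asymptotically least variance compatible with a given bias, at interior points, when the window grows and the bias and standard deviation tend to zero at the same rate.**

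***Index Terms*—Bias–variance tradeoff, dynamic programming, local polynomial approximation (LPA), phase tracking, threshold effect.**

## I. Introduction

Radar interferometry, holography, and magnetic resonance imaging all record a physical quantity through the phase of a complex field. The phase is seen only modulo $2\pi$, and it is corrupted by noise. Estimation is hardest when the noise is strong and the fringes are dense. Strong noise calls for averaging over many pixels, while averaging across fringes cancels the signal.

Let the image be $X=\{1,\dots,N\}^d$, and let $W$ denote reduction modulo $2\pi$ to $[-\pi,\pi)$. The wrapped observations of a phase $\varphi$ are

$$z_s=W(\varphi(s)+\xi_s),\qquad s\in X,\tag{1}$$

where $\xi_s$ is the phase noise. We study the error of an estimate at a given pixel $x$,

$$e=W(\hat\varphi(x)-\varphi(x)).\tag{2}$$

Three lines of earlier work bear on this problem.

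### A. Local Fit of the Argument

The *PhaseLa* method of Katkovnik, Astola, and Egiazarian [1] fits a plane $P$ near $x$ by minimizing

$$\sum_s w_s[1-\cos(z_s-P(s))].\tag{3}$$

Proposition 2 of [1] concerns $d=2$, a symmetric window $w$, and a phase with second derivatives bounded by $L$. With the origin at $x$, it states that

$$|Ee|\le \frac{L\sum w_s(|s_1|+|s_2|)^2}{2\sum w_s},\qquad \operatorname{var}e\simeq\frac{\sigma^2}{A^2}\frac{\sum w_s^2}{(\sum w_s)^2}.\tag{4}$$

Here $A$ is the amplitude and $\sigma$ is the noise level. The derivation linearizes the observations in the noise and assumes that the estimate is already close to the truth. It gives no bound on the neglected terms, or on the probability of reaching a wrong minimum of (3). Local fitting is combined with global unwrapping in [2].

### B. Smoothing of the Complex Exponent

Rigorous bounds are available for linear smoothers of $e^{iz_s}$. Fanuel and Tyagi obtain the usual uniform rates for Lipschitz phases [3] and, in one dimension, for Hölder phases [4]. Adaptive pointwise rates for circular responses are given in [5]. These bounds depend on the smoothness of $e^{i\varphi}$, so they deteriorate as the fringes become denser.

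The adaptive filters of Juditsky and Nemirovski [6] admit modulated signals of arbitrary frequency. Their stochastic error carries a factor $\sqrt{\log N}$, and their bounds hold up to constants. They therefore do not give (4).

### C. Threshold Effect and Tracking

Parametric frequency estimates break down when the signal energy falls below the logarithm of the number of resolvable frequencies [7], [8]. Polynomial phases are treated at high signal-to-noise ratio in [9]. The threshold for linear chirps is studied in [10] under a model of independent noise cells.

Dynamic programming along chains of local fits is an established tool for weak signals, both in instantaneous frequency estimation [11] and in chirp detection [12], [13]. We use this idea below. We know of no earlier result that gives the pointwise bias and variance of a nonparametric phase estimate when each window is below its own threshold.

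## II. Proposed Approach

A polynomial fit in one window must choose among many nearly orthogonal candidates. Once the right candidate is known, only a bounded number of candidates remain for the adjacent window. The logarithmic cost of the search can therefore be paid once, by all windows together. We show that this can be done with no first-order loss of accuracy at any individual pixel.

Two observation models are considered.

1) *Complex observations:* $u_s=Ae^{i\varphi(s)}+n_s$, where the real and imaginary parts of the $n_s$ are independent $N(0,\sigma^2)$ variables. We put $y_s=u_s/A$.

2) *Wrapped observations:* only $z_s=\arg u_s$ is retained, as in [1]. Then (1) holds with independent $\xi_s$ having a common even density $f$. We put $a=E\cos\xi_s$ and $y_s=e^{iz_s}/a$.

In both cases,

$$y_s=e^{i\varphi(s)}(1+\eta_s),\qquad E\exp\Big(\operatorname{Re}\sum_s c_s\eta_s\Big)\le\exp\Big(\frac{\tau^2}2\sum_s|c_s|^2\Big)\tag{5}$$

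for all complex $c_s$. We take the least such $\tau$ and call $\gamma=1/(2\tau^2)$ the signal-to-noise ratio per pixel. The *energy* of a set of pixels is $\gamma$ times its size.

Let $v=E(\operatorname{Im}\eta_s)^2$, and let $I$ be the Fisher information about the phase in one observation. For complex data, $v=1/I=\tau^2=\sigma^2/A^2$. For wrapped data, $v=E\sin^2\xi_s/a^2$, and $\gamma\sim\pi A^2/(8\sigma^2)$ in strong noise (Lemma 1).

Our main result, Proposition 1, uses only (5), so it also covers correlated and non-Gaussian noise. Propositions 2 and 3 establish optimality in the two models above.

Section III defines the estimate. Section IV states the results on accuracy and adaptation. Section V summarizes the algorithm, and Section VI discusses limitations. The proofs are in the Appendix.

## III. Phase LPA With Tracking

Let $\mathcal P$ be the space of real polynomials in $d$ variables of degree at most $m\ge1$. Put

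$$q=\dim\mathcal P,\qquad D=\sum_{|\alpha|\le m}|\alpha|.$$

In the setting of [1], $q=3$ and $D=2$. Let $\Lambda\subset\mathcal P$ consist of the polynomials whose values on $\mathbb Z^d$ lie in $2\pi\mathbb Z$. Adding an element of $\Lambda$ to the phase does not change the data.

We write $\mathcal F(L)$ for the class of functions on $\mathbb R^d$ whose weak derivatives of order $m+1$ are bounded in absolute value by $L$. Derivatives of lower order are unrestricted.

### A. Pointwise Estimate

Let $h\ge1$ be an integer, and let the window $U$ satisfy $x\in U\subset\{s\in X:|s-x|_\infty\le h\}$. For $Q\in\mathcal P$, let $|Q|$ be the sum of the absolute values of its coefficients in the variable $\bar s=(s-x)/h$.

We use weights $0\le w_s\le1$ and a real kernel $g_s$, both supported on $U$. For some $\kappa>0$ and all $Q\in\mathcal P$, they satisfy

$$\sum w_sQ(s)^2\ge\kappa h^d|Q|^2,\qquad \sum g_sQ(s)=Q(x),\qquad \sum g_s^2\le\frac1{\kappa h^d}.\tag{6}$$

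Symmetry is not required.

Let $\Pi$ be the $w$-weighted least squares projection onto $\mathcal P$. For a fixed $0<\mu\le1$, we iterate

$$P\leftarrow P+\mu\,\Pi\operatorname{Im}(ye^{-iP}).\tag{7}$$

For wrapped data and $\mu=a$, this is the Gauss–Newton iteration for (3) used in [1]. With $\hat P$ denoting its limit, the estimate is

$$\hat\varphi(x)=\hat P(x)+\sum_s g_s\operatorname{Im}\big(y_se^{-i\hat P(s)}\big).\tag{8}$$

If (7) does not converge, we put $\hat\varphi(x)=0$.

The standard choice of $g$ is the *LPA kernel*, defined by $\sum g_sF_s=(\Pi F)(x)$ for all arrays $F$. For this kernel, the last two conditions in (6) follow from the first. The sum in (8) then vanishes, and $\hat\varphi(x)=\hat P(x)$, as in [1].

### B. Tracking Along a Chain

Put $b=\max(h,m+1)$. A *tile* is a box in $X$ with between $b$ and $3b$ pixels along each side. A *chain* is a sequence of disjoint tiles $T_1,\dots,T_K$, $K\ge1$, in which consecutive tiles contain neighboring pixels. We write $S$ for the number of pixels in the chain and assume that $x\in T_{j_0}$. If $N\ge b$, a chain running back and forth covers the whole image, and then $S=N^d$.

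Let $s_T$ be the lowest corner of a tile $T$. Expand $P=\sum_{|\alpha|\le m}c_\alpha\binom{s-s_T}{\alpha}$. Then $P\in\Lambda$ exactly when all $c_\alpha\in2\pi\mathbb Z$, so $\mathcal P/\Lambda$ is a torus. Define

$$\|P\|_T=\min_{\lambda\in\Lambda}\max_{s\in T}|P(s)-\lambda(s)|,\qquad \|P\|_j=\|P\|_{T_j}.$$

For an integer $M$, let $\mathcal G_j\subset\mathcal P/\Lambda$ be the grid on which each coefficient $c_\alpha$ for $T_j$ is a multiple of $2\pi/(Mb^{|\alpha|})$. It has $M^qb^D$ elements.

A sequence $P_j\in\mathcal G_j$ is *admissible* if $\|P_{j+1}-P_j\|_j\le1$ for all $j<K$. The *track* $(\tilde P_j)$ is an admissible sequence that maximizes

$$\sum_{j=1}^KY_j(P_j),\qquad Y_j(P)=\operatorname{Re}\sum_{s\in T_j}y_se^{-iP(s)}.\tag{9}$$

The iteration (7) is started at $\tilde P_{j_0}$.

## IV. Accuracy and Spatial Adaptation

### A. Estimate Accuracy

The approximation error and the stochastic scale of the window are

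$$\beta=\min_{P\in\mathcal P}\max_{s\in U}|\varphi(s)-P(s)|,\qquad \nu=\tau h^{-d/2}.$$

*Proposition 1 (Pointwise Accuracy):* For each $\varepsilon>0$ there are an integer $M$ and positive constants $\delta,c,C$, depending only on $d,m,\kappa,\varepsilon$, with the following property. Assume (5), (6), and the two conditions below.

- **(H1)** On each of the sets $T_j\cup T_{j+1}$ and $U\cup T_{j_0}$, the phase is uniformly within $\delta$ of some polynomial in $\mathcal P$.
- **(H2)** $\gamma S\ge(1+\varepsilon)D\log b$.

Then the error of the estimate (8) can be written as

$$e=e_0+\sum_s g_s\operatorname{Im}\eta_s+R,\tag{10}$$

where $e_0$ is nonrandom and

$$\Big|e_0-\Big(\sum_s g_s\varphi(s)-\varphi(x)\Big)\Big|\le C\beta^3,\qquad (ER^2)^{1/2}\le C\nu(\beta+\nu).\tag{11}$$

Moreover, for all $t\ge0$,

$$\Pr\{|e|>C\beta+t\nu\}\le Ce^{-ct^2}.\tag{12}$$

*Discussion of Proposition 1.*

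1) To first order, the estimate has the error of the linear smoother $g$ applied to the unwrapped data $\varphi(s)+\operatorname{Im}\eta_s$. The remainder includes all gross errors. It is negligible against $\nu$ when $\beta\to0$ and the window energy tends to infinity, however slowly.

2) For $\varphi\in\mathcal F(L)$, we have $\beta\le CLh^{m+1}$, and (H1) holds when $Lh^{m+1}$ is below a constant. For a chain covering the image, (H2) follows from

$$\gamma N^d\ge(1+\varepsilon)D\log N.\tag{13}$$

3) Consider either model of Section II with $d=2$, $m=1$, $\varphi\in\mathcal F(L)$, and $\nu\le1$. Place the origin at $x$, and let $w$ be even in each coordinate. The LPA kernel is then $w_s/\sum w_s$. Under (H1) and (H2),

$$|Ee|\le\frac{L\sum w_s(s_1^2+s_2^2)}{2\sum w_s}+C(\beta^3+\beta\nu+\nu^2),\tag{14}$$

$$\operatorname{var}e=\big(1+O(\beta+\nu)\big)\,v\,\frac{\sum w_s^2}{(\sum w_s)^2}.\tag{15}$$

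These formulas replace (4). The leading term of (14) is attained by a paraboloid. For a large square window, it is $4/7$ of the bound in (4).

The track also unwraps the phase. For this purpose, choose the representatives of the $\tilde P_j$ successively so that $|\tilde P_{j+1}-\tilde P_j|\le1$ on $T_j$.

*Corollary 1 (Absolute Phase):* There is a random $\lambda\in\Lambda$, common to the whole chain, such that at each pixel $x$ satisfying the assumptions of Proposition 1,

$$\Pr\{\hat\varphi(x)-\lambda(x)-\varphi(x)\ne e\}\le CKe^{-c/\nu^2}.$$

### B. Sharpness of the Energy Condition

*Proposition 2 (Threshold):* Consider either model of Section II. Fix $0<\varepsilon<1$, and let $N\to\infty$ with

$$\gamma N^d\le(1-\varepsilon)D\log N.$$

Draw $\varphi$ uniformly from $\mathcal P/\Lambda$. Then, for any pixels $x$ and any estimates, the law of $e$ tends in total variation to the uniform law on $[-\pi,\pi)$. In particular,

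$$\sup_{\varphi\in\mathcal P}Ee^2\ge\pi^2/3-o(1).$$

*Discussion of Proposition 2.*

1) Polynomial phases satisfy (H1) and have $\beta=0$. Hence no estimate can improve the constant $D$ in (13). For a single tone in complex noise, this obstruction is the classical one [7], [8]. Proposition 1 shows that passing to a nonparametric phase does not raise the threshold.

2) Proposition 2 can also be applied with a square window in place of the image. Take $d=2$, $m=1$, and a uniform window of $n$ pixels with energy $\gamma n=\sqrt{\log n}$. Every estimate based on this window alone has worst-case mean squared error at least $\pi^2/3-o(1)$ over planes. This includes the global minimizer of (3). On the same planes, a chain of about $2\sqrt{\log n}$ such windows gives mean squared error $(1+o(1))v/n\to0$.

### C. Best Balance of Bias and Variance

The freedom to choose $g$ in (8) leads to an exact optimum. Let $V_*(B)$ be the infimum of $\sup_{\varphi\in\mathcal F(L)}\operatorname{var}e$ over all estimates with $\sup_{\varphi\in\mathcal F(L)}|Ee|\le B$. Define

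$$\ell=(B/L)^{1/(m+1)},\qquad \Omega_*=\sup\Big\{\frac{\psi(0)-1}{\|\psi\|_2}:\ \psi\in\mathcal F(1),\ 0<\|\psi\|_2<\infty\Big\},$$

where the norm is that of $L^2(\mathbb R^d)$.

*Proposition 3 (Exact Tradeoff):* In either model of Section II, consider a sequence of problems satisfying (13) with a fixed $\varepsilon>0$. Assume that:

- $B\to0$ and $\ell\to\infty$;
- the distance from $x$ to the boundary of $X$, divided by $\ell$, tends to infinity;
- $IB^2\ell^d$ stays between two positive constants.

Then $0<\Omega_*<\infty$ and

$$V_*(B)=(1+o(1))\,\frac{\Omega_*^2}{I}\Big(\frac LB\Big)^{d/(m+1)}.\tag{16}$$

The last assumption says that the bias and the standard deviation have the same order. The ratio $A/\sigma$ may otherwise vary freely along the sequence.

Estimates of the form (8) approach (16) for complex data, and for wrapped data in weak or strong noise. For wrapped data at intermediate noise levels, the sine in the last step is replaced by the score function of $f$.

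Formula (16) is the phase counterpart of Low's theorem for linear Gaussian problems [14]. Our proof uses his Cramér–Rao argument and the duality for linear estimates developed in [15].

For $d=2$ and $m=1$, (16) reads $BV_*\sim\Omega_*^2L/I$. The window $w_s=(1-|s|^2/h^2)_+$ in (14) and (15) gives the limiting product of bias and variance $2Lv/(9\pi)\approx0.071Lv$. For a large square window, (4) gives $7L\sigma^2/(48A^2)\approx0.146L\sigma^2/A^2$.

### D. Adaptive Window Size

In [1], formulas (4) motivate the intersection of confidence intervals (ICI) rule. The tail bound (12) makes the standard analysis of this rule [16] applicable, even to windows far below their own threshold.

Take $h_j=2^j$ for $j=1,\dots,J$, with corresponding estimates $\hat\varphi_j(x)$, errors $e_j$, and scales $\beta_j,\nu_j$. Put $\omega_j=\nu_j\sqrt{J-j+1}$. Draw on the circle the closed arc of half-width $\Gamma\omega_j$ about $\hat\varphi_j(x)$. Let $\hat\jmath$ be the largest $j$ for which the first $j$ arcs have a common point.

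*Corollary 2 (Adaptation):* Suppose that, for all $j\le j_*$, the assumptions of Proposition 1 hold with the same $\kappa,\varepsilon$, and $\beta_j\le\omega_j$. If $\Gamma\ge\Gamma_0(d,m,\kappa,\varepsilon)$, then

$$Ee_{\hat\jmath}^2\le C\Gamma^2\omega_{j_*}^2.$$

## V. Tracked LPA Algorithm

1) For each window size, cover the image by a chain and compute the scores (9) on the grids $\mathcal G_j$.

2) Find the track by dynamic programming.

3) At each pixel, run (7) from the polynomial of its tile and evaluate (8).

4) Select the window size by the ICI rule.

For $m=1$, a zero-padded fast Fourier transform gives all scores of a tile. Each of its $O(b^d)$ states has a bounded number of admissible successors. Steps 1 and 2 therefore take $O(N^d\log b)$ operations per window size.

For wrapped data, the LPA kernel, and $\mu=a$, steps 1–3 require no knowledge of the noise level.

## VI. Concluding Remarks

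The accuracy formulas of phase LPA extend beyond the weak-noise setting in which they were derived. Under (H1), the window energy determines the variance, and the image energy determines whether that variance can be attained. The results have the following limits.

1) They concern the initialization (9). We do not prove them for the pixel-by-pixel initialization of [1].

2) The amplitude is constant, and the phase must satisfy (H1) along the whole chain. The chain may avoid known discontinuities, provided that it retains enough pixels for (H2).

3) Proposition 1 is uniform in the length of the chain. The statement about the absolute phase in Corollary 1 carries the factor $K$.

4) The constants $\delta$, $M$, and $C$ have not been optimized, and we report no simulations. We do not evaluate $\Omega_*$ in closed form or treat the critical case $\gamma N^d\sim D\log N$.

## Appendix

The positive constants $c,C$ may change from line to line.

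### A. The Noise

*Lemma 1:* In both models,

$$\sigma^2/A^2\le1/I\le v\le\tau^2\le C\sigma^2/A^2.$$

For wrapped data, $vI\to1$ as $A/\sigma$ tends to $0$ or to $\infty$. As $A/\sigma\to0$,

$$2\pi f(\xi)=1+2a\cos\xi+O(a^2),\qquad \gamma\sim a^2\sim\frac{\pi A^2}{8\sigma^2}.\tag{17}$$

*Proof:* Only wrapped data need an argument. Put $\rho=A/\sigma$. Integration in polar coordinates gives

$$2\pi f(\xi)=\int_0^\infty t\exp\big(-t^2/2+t\rho\cos\xi-\rho^2/2\big)\,dt.$$

Thus $f$ is smooth, positive, and increasing in $\cos\xi$, and so $a>0$. As $\rho\to0$, the integral equals $1+\sqrt{\pi/2}\,\rho\cos\xi+O(\rho^2)$ in the $C^1$ norm. This gives the expansion of $f$ in (17), together with

$$a^2\sim\pi\rho^2/8,\qquad I\sim2a^2,\qquad v\sim1/(2a^2).$$

Discarding $|u_s|$ cannot increase the information, so $I\le\rho^2$. The identity $a=-\int f'\sin\xi\,d\xi$ and the Cauchy–Schwarz inequality give $1/I\le v$. Expanding (5) at zero gives $v\le\tau^2$.

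Write $e^{i\xi}=(\rho+n)/|\rho+n|$, where $n$ has standard normal components. Then

$$|e^{i\xi}-1|\le2\min(1,|n|/\rho).$$

By dominated convergence, $a\to1$ and $\rho^2v\to1$ as $\rho\to\infty$. Hence $vI\to1$ in this limit too. Continuity now gives $a\ge c\min(1,\rho)$. The last display shows that the centered variable $\eta=(e^{i\xi}-a)/a$ is sub-Gaussian with $\tau\le C/\rho$.

It remains to bound $\tau$ sharply as $a\to0$. Let $G(t)$ be the logarithm of the moment generating function of $\cos(\xi-\vartheta)-a\cos\vartheta$. For $0\le t\le a^{1/4}$,

$$G''(t)\le e^{2t}E\cos^2(\xi-\vartheta)=\tfrac12+o(1).$$

For $t>a^{1/4}$, the inequality $(2\pi)^{-1}\int e^{t\cos\xi}d\xi\le e^{t^2/4}$ gives $G(t)\le Ca+at+t^2/4$. In both ranges, $G(t)\le(1+o(1))t^2/4$, uniformly in $t$ and $\vartheta$. Therefore $v\le\tau^2\le(1+o(1))/(2a^2)$. ∎

### B. Polynomials on a Tile

We use a mean value theorem of Parsell, Prendiville, and Wooley [17, Theorem 1.1]. Let $m\ge2$, $p=(q-1)(m+1)$, and $\zeta>0$. Then the system

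$$\sum_{k=1}^p s_k^\alpha=\sum_{k=1}^p (s_k')^\alpha,\qquad 1\le|\alpha|\le m,\tag{18}$$

has at most $C_\zeta n^{2pd-D+\zeta}$ solutions with $s_k,s'_k\in\{1,\dots,n\}^d$. For $m=1$, the same bound holds trivially with $p=1$.

*Lemma 2:* Let $T$ be a tile and $P\in\mathcal P$, and write $\langle\cdot\rangle_T$ for the average over $T$. The following statements hold with constants depending only on $d,m$, and in (iii) also on $\zeta$.

(i) If $|P|\le1$ on $T$, then $|P|\le C$ within distance $4b$ of $T$, and $|c_\alpha|\le Cb^{-|\alpha|}$.

(ii) $\langle|e^{iP}-1|^2\rangle_T^{1/2}\ge c_0\min(1,\|P\|_T)$.

(iii) If $P$ is uniform on $\mathcal P/\Lambda$, then $\Pr\{|\langle e^{iP}\rangle_T|>t\}\le C_\zeta t^{-2p}b^{\zeta-D}$ for $t>0$.

*Proof:* (i) Apply Lagrange interpolation at $m+1$ nodes per axis, spaced at least $cb$ apart. This bounds the coefficients of $P$ in the variable $(s-s_T)/b$. Both claims follow, since $c_\alpha$ is the finite difference of $P$ of order $\alpha$ at $s_T$.

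(ii) Denote the left side by $t$. We may assume that $t$ is below a small constant. Note that $\langle|W(P)|\rangle_T\le\pi t/2$.

For each $s\in T$, there are at least $cb^d$ integer vectors $k$ with $s+(m+1)k\in T$. The difference of $P$ of order $m+1$ with step $k$ vanishes. Hence

$$|W(P(s))|\le2^{m+1}\sum_{j=1}^{m+1}|W(P(s+jk))|.$$

Each map $k\mapsto s+jk$ is injective. Averaging over $k$ therefore gives $|W(P(s))|\le Ct$ on $T$.

Every mixed unit difference of $W(P)$ of order $m+1$ that fits in $T$ belongs to $2\pi\mathbb Z$. Its absolute value is at most $Ct<2\pi$, so it is zero. By Newton's interpolation formula, $W(P)$ agrees on $T$ with some $Q\in\mathcal P$. The coefficients $c_\alpha$ of $P-Q$ lie in $2\pi\mathbb Z$. Thus $P-Q\in\Lambda$ and $\|P\|_T\le Ct$.

(iii) By orthogonality, $E|\sum_Te^{iP}|^{2p}$ is the number of solutions of (18) in $T$. The system is translation invariant, so the quoted bound applies with $n=3b$. Markov's inequality completes the proof. ∎

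### C. The Track

Choose $M$ so that changing each coefficient by at most one grid step changes a polynomial by at most $\delta$ on its tile. By (H1), there are grid polynomials $P_j^*$ with $|\varphi-P_j^*|\le2\delta$ on $T_j$. Lemma 2(i) and (H1) give a constant $C_0=C_0(d,m)\ge1$ such that

$$\max_{T_j}|P^*_{j+1}-P^*_j|\le C_0\delta,\qquad \max_{T_{j\pm1}}|P|\le C_0\max_{T_j}|P|\quad(P\in\mathcal P).\tag{19}$$

By Lemma 2(i) again, each grid point has at most $\Delta=CM^q$ admissible successors and at most $\Delta$ admissible predecessors.

Fix $0<\theta\le1/(2C_0)$. Call $P_j$ *good* if $\|P_j-P_j^*\|_j\le\theta$, and *bad* otherwise. The next proof adapts the error-event argument of Viterbi [18].

*Lemma 3:* Assume (5), (H1), and (H2), with $\delta$ small enough in terms of $d,m,\theta,\varepsilon$. Then, for every $j$,

$$\Pr\{\tilde P_j\text{ is bad}\}\le C\exp(-c\gamma b^d),$$

where $c,C$ depend only on $d,m,\theta,\varepsilon,M$.

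*Proof:* Choose $0<\varepsilon_1<1/4$ with $(1-4\varepsilon_1)^2>1/(1+\varepsilon)$. Let $\delta\le\min(\theta,c_0\theta/8,\varepsilon_1/2)$. By (19), the sequence $(P_j^*)$ is admissible. We may assume that $\gamma b^d$ exceeds a large constant, since otherwise the claim follows by increasing $C$.

*Comparison on an interval.* Fix an interval $\mathcal J$ of tiles, containing $S_{\mathcal J}$ pixels, and fix a bad $P_k$ for each $k\in\mathcal J$. Let $G$ and $G^*$ be the vectors equal to $e^{i(\varphi-P_k)}$ and $e^{i(\varphi-P^*_k)}$ on $T_k$. Put $r=\|G-1\|_2$ and $r_*=\|G^*-1\|_2$.

We have $r_*\le2\delta\sqrt{S_{\mathcal J}}$. By Lemma 2(ii),

$$r-r_*\ge\|G-G^*\|_2-2r_*\ge\tfrac12c_0\theta\sqrt{S_{\mathcal J}}.$$

The difference of the two scores on $\mathcal J$ is

$$-\tfrac12(r^2-r_*^2)+\operatorname{Re}\sum_s\eta_s(G_s-G^*_s).$$

Since $\|G-G^*\|_2\le r+r_*$, the Chernoff bound and (5) give

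$$\Pr\Big\{\sum_{\mathcal J}Y_k(P_k)\ge\sum_{\mathcal J}Y_k(P^*_k)\Big\}\le e^{-\gamma(r-r_*)^2/4}\le e^{-c_1\gamma S_{\mathcal J}},\tag{20}$$

where $c_1=c_0^2\theta^2/16$.

Suppose that $\tilde P_j$ is bad. Let $\mathcal J$ be the maximal interval containing $j$ on which the track is bad. There are three cases.

*Case 1: $\mathcal J$ is not the whole chain.* Replace the track by $(P_k^*)$ on $\mathcal J$. The elements adjacent to $\mathcal J$ are good, so by (19) each new transition has size at most $C_0(\theta+\delta)\le1$. The new sequence is admissible. By optimality of the track, the event in (20) occurs.

At most $l$ intervals of length $l$ contain $j$. Each has a good neighboring element, which can be chosen in at most $\Delta$ ways after enlarging the constant in $\Delta$. Hence the track has at most $\Delta^{l+1}$ possible restrictions to the interval. The probability of this case is at most

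$$\sum_{l\ge1}l\,\Delta^{l+1}e^{-c_1\gamma b^dl}\le Ce^{-c\gamma b^d}.$$

For the remaining cases, call $P\in\mathcal G_k$ *correlated* if $|\langle e^{i(P-P_k^*)}\rangle_{T_k}|>\varepsilon_1$.

*Case 2: the whole track is bad, and some element is correlated.* On the grid cell of a correlated point, the correlation exceeds $\varepsilon_1/2$. The cells are disjoint, and each has measure $M^{-q}b^{-D}$. By Lemma 2(iii), each grid has at most $Cb^\zeta$ correlated points.

There are therefore at most $CKb^\zeta\Delta^K$ admissible sequences of this kind. Take $\zeta=c_1D/2$, so that $b^\zeta\le e^{c_1\gamma S/2}$ by (H2). By (20), this case has probability at most

$$CK\Delta^Ke^{-c_1\gamma S/2}\le Ce^{-c\gamma S}.$$

The last inequality holds because $S\ge Kb^d$ and $\gamma b^d$ is large.

*Case 3: no element of the track is correlated.* The score of $(P_k^*)$ has mean at least $(1-\varepsilon_1)S$. It falls below $(1-2\varepsilon_1)S$ with probability at most $e^{-\varepsilon_1^2\gamma S}$.

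A fixed sequence with no correlated element has mean score at most $(\varepsilon_1+2\delta)S\le2\varepsilon_1S$. Its score reaches $(1-2\varepsilon_1)S$ with probability at most $e^{-(1-4\varepsilon_1)^2\gamma S}$. By (H2), the number of admissible sequences is at most

$$M^qb^D\Delta^K\le M^q\Delta^Ke^{\gamma S/(1+\varepsilon)}.$$

By the choice of $\varepsilon_1$, this case also has probability at most $Ce^{-c\gamma S}$. ∎

### D. Proof of Proposition 1

Applying the first condition in (6) to $Q=\Pi F$ gives

$$|\Pi F|\le\kappa^{-1}h^{-d}\max_{|\alpha|\le m}\Big|\sum_sw_sF_s\bar s^\alpha\Big|\le C\max_U|F_s|.\tag{21}$$

We also have $\max_U|Q(s)|\le|Q|$ and $\sum|g_s|\le C$. By (H1), $\beta\le\delta$.

*Step 1: the noiseless fit.* Let $P_0$ attain the minimum defining $\beta$. Consider the map

$$Q\mapsto Q+\Pi\sin(\varphi-P_0-Q).$$

By (21), its value at zero has norm at most $C_1\beta$, and its derivative has norm at most $C(\beta+|Q|)^2$. For small $\delta$, it is a contraction of the ball $|Q|\le2C_1\beta$. Its fixed point gives a polynomial $P^\circ$ whose residual $r=\varphi-P^\circ$ satisfies

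$$\max_U|r_s|\le C\beta,\qquad \Pi\sin r=0.$$

*Step 2: a uniform noise bound.* Let $Z$ be the supremum of

$$\Big|\sum_s k_s\eta_se^{i(r_s-Q(s))}\bar s^\alpha\Big|$$

over $|Q|\le1$, $|\alpha|\le2m$, and $k\in\{h^{-d}w,g\}$.

Expand $e^{-iQ}$ in monomials of $\bar s$. The coefficients are dominated in absolute value by those of $\exp(\sum_{|\alpha|\le m}\bar s^\alpha)$, whose sum is $e^q$. Each resulting sum over $s$ is a fixed linear form in $\eta$, with coefficient vector of Euclidean norm at most $Ch^{-d/2}$. By (5) and Minkowski's inequality,

$$(EZ^l)^{1/l}\le C\sqrt l\,\nu\quad(l\ge1),\qquad\text{and hence}\qquad \Pr\{Z>t\nu\}\le Ce^{-ct^2}.\tag{22}$$

*Step 3: convergence.* Write $P=P^\circ+Q$. The iteration (7) becomes $Q\leftarrow(1-\mu)Q+\mu F(Q)$, where

$$F(Q)=Q+\Pi\operatorname{Im}\big((1+\eta)e^{i(r-Q)}\big).$$

The derivative of $F$ in the direction $Q'$ is

$$\Pi\big[\big(1-\cos(r-Q)-\operatorname{Re}(\eta e^{i(r-Q)})\big)Q'\big].$$

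By (21), for $|Q|\le1$,

$$|F(0)|\le CZ,\qquad \|F'(Q)\|\le C\big((\beta+|Q|)^2+Z\big).$$

There are thus constants $\theta_0,z_0>0$ such that, for small $\delta$ and $Z\le z_0$, the map $F$ is a contraction of the ball $|Q|\le\theta_0$ with factor $1/2$. From any point of this ball, the iteration converges to the fixed point $\hat Q$, and $|\hat Q|\le CZ$.

If $\tilde P_{j_0}$ is good, one of its representatives is within $\theta+2\delta$ of $\varphi$ on $T_{j_0}$. Compare it with the polynomial given by (H1) on $U\cup T_{j_0}$. Lemma 2(i) and (21) yield $|\tilde P_{j_0}-P^\circ|\le C\theta$. We fix $\theta$ so that $C\theta\le\theta_0$, and then fix $\delta$ and $M$. The choice of representative does not affect $e$, because (7) commutes with addition of elements of $\Lambda$.

Let $\mathcal A$ be the event that $\tilde P_{j_0}$ is good and $Z\le z_0$. Since $\gamma b^d\ge1/(2\nu^2)$, Lemma 3 and (22) give

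$$\Pr(\mathcal A^c)\le Ce^{-c/\nu^2}.\tag{23}$$

The contraction argument is deterministic on $\mathcal A$. It is therefore immaterial that the track and the fit use the same data.

*Step 4: the expansion.* On $\mathcal A$, put $\hat r=\varphi-\hat P=r-\hat Q$. Since $g$ reproduces $\hat P$,

$$\hat\varphi(x)-\varphi(x)=\Big(\sum g_s\varphi(s)-\varphi(x)\Big)+\sum g_s(\sin\hat r_s-\hat r_s)+\sum g_s\operatorname{Im}(\eta_se^{i\hat r_s}).\tag{24}$$

The right side is at most $C(\beta+Z)$ in absolute value. For small $\delta$ and $z_0$, this is less than $\pi$, so (24) equals $e$.

For $t\nu\le\pi$, the bound (12) now follows from (22) and (23). For $t\nu>\pi$, it is trivial.

Define

$$e_0=\sum g_s\varphi(s)-\varphi(x)+\sum g_s(\sin r_s-r_s).$$

This satisfies the first bound in (11). Replacing $\hat r$ by $r$ changes the last two sums in (24) by at most $C(\beta+Z)^2Z$ and $Z|\hat Q|\le CZ^2$, respectively. By (5), the sum $\sum g_s\operatorname{Im}(\eta_s(e^{ir_s}-1))$ has root mean square at most $C\beta\nu$. Together with (22), these bounds give

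$$(ER^21_{\mathcal A})^{1/2}\le C\nu(\beta+\nu).$$

Outside $\mathcal A$, we use $|e|\le\pi$ and the Cauchy–Schwarz inequality:

$$(ER^21_{\mathcal A^c})^{1/2}\le C(1+\nu)\Pr(\mathcal A^c)^{1/4}\le C\nu^2.$$

This proves (11). ∎

*Derivation of (14) and (15):* Apply the bound on second differences in each coordinate in turn. It shows that the average of the four values $\varphi(\pm s_1,\pm s_2)$ differs from $\varphi(0)$ by at most $L(s_1^2+s_2^2)/2$. With (10) and (11), this gives (14).

The standard deviation of $e$ differs from $(v\sum g_s^2)^{1/2}$ by at most $C\nu(\beta+\nu)$. Since $\sum g_s=1$, Lemma 1 gives $v\sum g_s^2\ge c\nu^2$. This proves (15). ∎

### E. Proof of Proposition 2

We use the truncated second moment method. Let $E_0$ denote expectation in the absence of signal, so that $u_s=n_s$ or the $z_s$ are independent and uniform. Let $\mathcal L_P$ be the likelihood ratio of the phase $P$ against this law.

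Put $\mathcal E=\gamma N^d$ for complex data and $\mathcal E=a^2N^d$ for wrapped data. Since $\gamma\to0$, Lemma 1 gives $\mathcal E\le(1-\varepsilon+o(1))D\log N$. Uniformly in $P,P'$ and $t,t'\in[0,2]$,

$$\log E_0[\mathcal L_P^t\mathcal L_{P'}^{t'}]=\mathcal E\big[t(t-1)+t'(t'-1)+2tt'\langle\cos(P-P')\rangle_X\big]+o(1).\tag{25}$$

For complex data, this is an exact Gaussian identity. For wrapped data, each factor of $\mathcal L_P$ has mean one and equals $1+2a\cos(z_s-P(s))+O(a^2)$, by (17). Expanding to second order at each pixel gives (25), with total error $O(a^3N^d)=O(a\log N)=o(1)$.

Put $\Theta=N^{(1-\varepsilon/2)D}$ and $\tilde{\mathcal L}_P=\mathcal L_P1\{\mathcal L_P\le\Theta\}$. By (25),

$$E_0[\mathcal L_P-\tilde{\mathcal L}_P]\le\Theta^{-\varepsilon/2}E_0\mathcal L_P^{1+\varepsilon/2}\to0,\tag{26}$$

because $(1+\varepsilon/2)(1-\varepsilon)<1-\varepsilon/2$.

Fix a value $\vartheta$ modulo $2\pi$. Let $P,P'$ be independent and uniform subject to $P(x)=P'(x)=\vartheta$. Their correlation $|\langle e^{i(P-P')}\rangle_X|$ does not depend on the constant coefficient, so Lemma 2(iii) applies with $T=X$ and $b=N$. The correlation exceeds $(\log N)^{-2}$ with probability at most

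$$C(\log N)^{4p}N^{-D+\varepsilon D/4}=o(1/\Theta).$$

For such pairs, $E_0[\tilde{\mathcal L}_P\tilde{\mathcal L}_{P'}]\le\Theta$. For all other pairs, (25) bounds this expectation by $1+o(1)$.

The average of $\tilde{\mathcal L}_P$ over $P$ thus has mean $1-o(1)$ and second moment at most $1+o(1)$. By (26), the average of $\mathcal L_P$ tends to $1$ in $L^1$, uniformly in $\vartheta$.

Consequently, the joint law of $W(\varphi(x))$ and the data approaches, in total variation, a law under which they are independent and $W(\varphi(x))$ is uniform. Under that law, $e$ is uniform. ∎

### F. Proof of Proposition 3

A sufficiently wide smooth bump of height $2$ shows that $\Omega_*>0$. A bounded kernel that reproduces $\mathcal P$ and has sufficiently small support gives $\psi(0)\le1+C\|\psi\|_2$ on $\mathcal F(1)$. Hence $\Omega_*<\infty$.

We shall use the following fact twice. On a unit cube, a function in $\mathcal F(1)$ differs from its Taylor polynomial by at most $C$. A bound on its $L^2$ norm there, or on the corresponding norm over a fine grid, therefore bounds its derivatives of order at most $m$.

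*Lower bound.* Let $\psi\in\mathcal F(1)\cap L^2$. By the fact above, multiplying $\psi$ by a smooth cutoff of large radius $H$ gives a function in $\mathcal F(1+O(1/H))$. The supremum defining $\Omega_*$ may thus be restricted to compactly supported functions. Fix such a $\psi$, and put

$$\varphi_t(s)=tB\,\psi((s-x)/\ell)\in\mathcal F(L),\qquad |t|\le1.$$

The Fisher information about $t$ is $(1+o(1))IB^2\ell^d\|\psi\|_2^2$.

Consider estimates with maximal bias at most $B$ and maximal variance $V$. Since $I\ell^d$ is of order $B^{-2}$, we may assume that $V=O(B^2)$. Put $G(t)=E_{\varphi_t}\sin\hat\varphi(x)$.

We have $\sin\hat\varphi(x)=\sin(\varphi_t(x)+e)$ and $E|e|^3\le\pi Ee^2=O(B^2)$. It follows that

$$G(1)-G(-1)\ge2B(\psi(0)-1)-O(B^2).$$

The sine is 1-Lipschitz, so $\operatorname{var}\sin\hat\varphi(x)\le V$. The Cramér–Rao inequality gives

$$|G'(t)|\le(1+o(1))B\|\psi\|_2\sqrt{VI\ell^d}.$$

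Integrating over $[-1,1]$ and taking the supremum over $\psi$ yields $\liminf VI\ell^d\ge\Omega_*^2$.

*Construction of the kernel.* Fix $\Omega>\Omega_*$. We claim that there is $H$ such that, for all $\ell\ge H$ and $\psi\in\mathcal F(1)$,

$$\psi(0)\le1+\Omega\Big(\ell^{-d}\sum_{|s|_\infty\le H\ell}\psi(s/\ell)^2\Big)^{1/2}.\tag{27}$$

Otherwise, there are counterexamples $\psi_n$ with $H=n$ and $\ell_n\ge n$. Put $t_n=1/\psi_n(0)\in(0,1)$ and $\chi_n=t_n\psi_n$. Then $\chi_n\in\mathcal F(t_n)$, $\chi_n(0)=1$, and the discrete norm of $\chi_n$ in (27) is less than $(1-t_n)/\Omega$.

By the fact above and the Arzelà–Ascoli theorem, along a subsequence $t_n\to t$ and $\chi_n\to\chi$ locally uniformly. Passing to the limit on each fixed cube gives

$$\chi\in\mathcal F(t),\qquad \chi(0)=1,\qquad \Omega\|\chi\|_2\le1-t.$$

If $t=0$, then $\chi$ is a nonzero polynomial in $L^2$, which is impossible. If $t>0$, then $\chi/t$ contradicts $\Omega>\Omega_*$. This proves (27).

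Translate the origin to $x$, and let $U$ be the cube of radius $h=\lfloor H\ell\rfloor$. Apply the minimax theorem to the bilinear function $\psi(0)-\sum_Ug_s\psi(s/\ell)$, with $\psi\in\mathcal F(1)$ and $g$ in the compact ball $\|g\|_2\le\Omega\ell^{-d/2}$. By (27), some $g$ in this ball makes the function at most $1$ for all $\psi$. By symmetry and scaling,

$$\sup_{\varphi\in\mathcal F(L)}\Big|\sum g_s\varphi(s)-\varphi(x)\Big|\le B,\qquad \sum g_s^2\le\Omega^2\ell^{-d}.$$

Since $\mathcal F(L)$ contains the linear space $\mathcal P$, this kernel reproduces $\mathcal P$.

*Upper bound.* Take $w=1$ on $U$ and a chain covering the image. Then (6) holds with a fixed $\kappa$. Both $\beta$ and $\nu$ are $O(B)$, the latter by Lemma 1. Conditions (H1) and (H2) hold eventually.

Proposition 1 gives maximal bias at most $B+O(B^2)$ and maximal variance at most $(1+o(1))v\Omega^2\ell^{-d}$. It suffices to argue along subsequences on which $A/\sigma$ has a limit in $[0,\infty]$. By Lemma 1, $vI\to1$ unless the data are wrapped and this limit is finite and positive.

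In that remaining case, $\tau$ is of order one. The periodic function $\Psi=-f'/(If)$ and its first two derivatives are uniformly bounded, and

$$E\Psi(\xi)=0,\qquad E\Psi(\xi)^2=1/I,\qquad E\Psi'(\xi)=1.$$

Replace (8) by $\hat P(x)+\sum g_s\Psi(z_s-\hat P(s))$. On $\mathcal A$, Taylor's formula shows that this differs from $\varphi(x)$ by

$$\sum g_s\varphi(s)-\varphi(x)+\sum g_s\Psi(\xi_s)+\sum g_s(\Psi'(\xi_s)-1)(r_s-\hat Q(s))+O((\beta+Z)^2).$$

In the last sum, the part containing $r$ has root mean square $O(\beta\nu)$. The part containing $\hat Q$ is at most

$$CZ\max_{|\alpha|\le m}\Big|\sum g_s(\Psi'(\xi_s)-1)\bar s^\alpha\Big|,$$

which has root mean square $O(\nu^2)$. By (22), (23), and Hoeffding's inequality, the probability that $\mathcal A$ fails or that this difference leaves $[-\pi,\pi)$ is $O(e^{-c/\nu^2})$. The preceding bias and variance bounds therefore hold with $1/I$ in place of $v$.

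Finally, apply the construction with $(1-\zeta)B$ in place of $B$, so that the bias constraint is eventually met. Letting $\zeta\downarrow0$ and $\Omega\downarrow\Omega_*$ proves (16). ∎

### G. Proofs of the Corollaries

*Corollary 1:* By Lemma 3, the whole track is good except with probability $CKe^{-c/\nu^2}$. On this event, there are $\lambda_j\in\Lambda$ with $|\tilde P_j-P_j^*-\lambda_j|\le\theta$ on $T_j$. By (19),

$$\max_{T_j}|\lambda_{j+1}-\lambda_j|\le1+C_0\delta+\theta+C_0\theta<2\pi.$$

Thus $\lambda_{j+1}-\lambda_j$ vanishes on $T_j$, and hence identically. Let $\lambda$ be the common value, and put $\lambda=0$ outside this event. If also $Z\le z_0$, Step 4 of the proof of Proposition 1 gives $\hat\varphi(x)-\lambda(x)-\varphi(x)=e$. ∎

*Corollary 2:* Let $\mathcal B_j=\{|e_j|>\Gamma\omega_j\}$. For large $\Gamma$ and $j\le j_*$, (12) gives

$$\Pr(\mathcal B_j)\le Ce^{-c\Gamma^2(J-j+1)}.$$

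The sequence $\omega_j$ decreases. If none of these events occurs, the first $j_*$ arcs contain $\varphi(x)$. Then $\hat\jmath\ge j_*$ and $|e_{\hat\jmath}|\le3\Gamma\omega_{j_*}$.

If the first event to occur is $\mathcal B_j$ with $j\ge2$, the same argument gives $|e_{\hat\jmath}|\le3\Gamma\omega_{j-1}\le C\Gamma\omega_j$. On $\mathcal B_1$, we use $|e_{\hat\jmath}|\le|e_1|+2\Gamma\omega_1$ and $Ee_1^4\le C\omega_1^4$. Hence

$$Ee_{\hat\jmath}^2\le9\Gamma^2\omega_{j_*}^2+C\Gamma^2\sum_{j\le j_*}\omega_j^2\Pr(\mathcal B_j)^{1/2}.$$

Since $\omega_j^2=2^{d(J-j)}(J-j+1)\nu_J^2$, the sum is at most $C\nu_J^2\le C\omega_{j_*}^2$ for large $\Gamma$. ∎
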